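# A Kirszbraun Theorem for the Symmetrized Lyapunov Functional and $\phi$-Lipschitz Retractions onto Convex Subsets of $L^p$ and $\theta$-Hilbertian Spaces

Claude

*Autonomous unpublished manuscript*

This paper asks whether a closed convex subset of a smooth Banach space is the range of a retraction that increases Alber's functional $\phi$ by at most a constant factor. We first prove Kirszbraun's theorem, with no loss in the constant, for mappings from a Hilbert space into a closed convex subset of any smooth reflexive space, where the squared distance in the target is replaced by the symmetrization of $\phi$. We then show that $\phi$ is equivalent to a squared Hilbert distance in every $\theta$-Hilbertian space, and in every Banach lattice that is $s$-convex and $r$-concave with constants one, $1<s\le 2\le r<\infty$. The answer is therefore affirmative in these spaces and in their subspaces and quotients, including the $L^p$, Sobolev and Schatten spaces with $1<p<\infty$. In $L^p$ of dimension at least two, the best factor has exact order $\max\{p,p/(p-1)\}$. On the other hand, the generalized projections admit a common factor only in spaces isomorphic to Hilbert space, and the answer is negative in a certain three-dimensional 2-uniformly convex and uniformly smooth space.

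## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$ and unit sphere $U$. Complex spaces are regarded as real ones, and closed convex sets are nonempty. If $E$ is *smooth* and $p>1$, then for each $x\in E$ there is exactly one $J_px\in E^*$ with
$$\langle x,J_px\rangle=\|x\|^p,\qquad \|J_px\|=\|x\|^{p-1}. \tag{1.1}$$
We write $J=J_2$. The *Lyapunov functional* and its symmetrization are
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad
\psi(x,y)=\frac{\phi(x,y)+\phi(y,x)}2=\langle x-y,Jx-Jy\rangle. \tag{1.2}$$
Both equal $\|x-y\|^2$ in a Hilbert space. If $E$ is also strictly convex and reflexive and $C\subset E$ is closed and convex, the *generalized projection* $\Pi_Cx$ of Alber [2] is the minimizer of $\phi(\cdot,x)$ over $C$.

We call a mapping $T$ between subsets of smooth spaces *$\phi$-Lipschitz with constant $K$* if
$$\phi(Tx,Ty)\le K\phi(x,y)\quad\text{for all }x,y\text{ in its domain}. \tag{1.3}$$
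The same inequality then holds for $\psi$. For $K=1$ these are the *$\phi$-nonexpansive* mappings. A *retraction* onto $C$ is a mapping $R:E\to C$ that fixes every point of $C$.

Saewan, Kumam and Wattanawitoon [1] recall that nonexpansiveness of metric projections is special to Hilbert spaces, and they use $\Pi_C$ as the substitute. They also record the definition of a $\phi$-nonexpansive mapping. For $\Pi_C$, however, they have only the relative inequality
$$\phi(z,\Pi_Cx)\le\phi(z,x),\qquad z\in C,\ x\in E, \tag{1.4}$$
in which one of the two points already lies in $C$. This suggests the following question.

**Question.** Does $\Pi_C$, or at least some retraction onto $C$, satisfy (1.3) for all pairs of points?

For the norm, the corresponding question has a negative answer. In 1964, Lindenstrauss [3] proved that a reflexive subspace which is a Lipschitz retract is complemented. Thus infinite-dimensional $L^p$ spaces, $p\ne2$, have closed subspaces that are not Lipschitz retracts.

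The extension theorem of Kirszbraun [4] was carried over to 2-uniformly convex targets, with a loss in the constant, by Ball [5]. Mendel and Naor [6] treated barycentric targets, and the target $\ell_1$ was settled recently in [7]. These results concern metrics, whereas $\sqrt\psi$ need not be a metric and $\psi$ need not be convex in either variable.

Minty [8], Reich and Simons [9] and Bauschke [10] studied the relation between Kirszbraun's theorem and monotonicity. In 2010, Bauschke, Wang and Yao [11] obtained an extension theorem in Banach spaces for mappings satisfying
$$\psi(Tx,Ty)\le\langle Tx-Ty,Jx-Jy\rangle. \tag{1.5}$$
Every $\Pi_C$ satisfies (1.5), but we shall see that (1.5) does not imply (1.3). Kohsaka and Takahashi [12] showed that a retraction with $\phi(Rx,z)\le\phi(x,z)$ for all $z\in C$ exists exactly when $JC$ is closed and convex. This strongly restricts the case $K=1$. We know of no earlier work on the case $K>1$.

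In this paper we answer the Question as follows.

1. Every closed convex set is a $\phi$-Lipschitz retract in $\theta$-Hilbertian spaces, in $s$-convex and $r$-concave lattices with constants one ($1<s\le2\le r<\infty$), and in their subspaces and quotients. The constant does not depend on the set, and we determine its order of growth in $L^p$ (Theorems 3.2 and 3.3, Corollary 3.4).
2. The generalized projections are $\phi$-Lipschitz with a common constant exactly when $J$ is Lipschitz and strongly monotone. Retractions with $K=1$ onto all closed convex sets exist only in Hilbert spaces (Theorem 3.6).
3. The assumptions of [1] on the space, 2-uniform convexity and uniform smoothness, do not suffice for $\phi$-Lipschitz retractions to exist (Theorem 3.8).

The positive answer has two ingredients. The first is a Kirszbraun theorem for $\psi$ (Theorem 3.1). Its proof combines the averaging argument of Debrunner and Flor [13] and Minty [8] with Simons's minimax treatment of maximality [14]. The second is a two-sided comparison of $\phi$ with a squared Hilbert distance. For this we use variants of the generalized Mazur maps of Odell and Schlumprecht [15] and Daher [16], who proved that their maps are uniform homeomorphisms between unit spheres. We show that the estimates become bi-Lipschitz when the norm distance is replaced by $\sqrt\phi$.

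## 2. Preliminaries

We collect four known results and then prove two elementary lemmas.

**Lemma 2.1** (Alber [2]). *Let $E$ be smooth, strictly convex and reflexive, let $C\subset E$ be closed and convex, and let $u\in C$. Then $u=\Pi_Cx$ if and only if $\langle u-z,Jx-Ju\rangle\ge0$ for all $z\in C$.*

**Lemma 2.2** (Fan, Glicksberg and Hoffman [17]). *Given finitely many real convex functions on a convex set, either they are all negative at some point, or some convex combination of them is nonnegative everywhere.*

A Banach lattice is *$s$-convex with constant one* if $\|(\sum|x_i|^s)^{1/s}\|\le(\sum\|x_i\|^s)^{1/s}$ for all finite families. It is *$r$-concave with constant one* if the reverse inequality holds with exponent $r$. These properties persist when $s$ is decreased and $r$ is increased, so we may take the exponents conjugate.

**Lemma 2.3** (see [18, 1.b.14, 1.d.4 and 1.f.1]). *Let $2\le r<\infty$ and $1/s+1/r=1$. Let $E$ be a Banach lattice that is $s$-convex and $r$-concave with constants one. Then $E$ is uniformly convex and uniformly smooth, and $E^*$ is $s$-convex with constant one. If $E$ has a weak unit, then $E$ and $E^*$ can be represented isometrically as function lattices on a probability space, with $\langle x,x^*\rangle=\int xx^*$.*

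Following Pisier [19], we call $E$ *$\theta$-Hilbertian*, $0<\theta<1$, if it is isometric to a complex interpolation space $[X_0,X_1]_\theta$ in which $X_1$ is a Hilbert space. One may assume that $X_0\cap X_1$ is dense in both spaces. Let $\Sigma=\{0\le\operatorname{Re}z\le1\}$, let $\partial_j=\{\operatorname{Re}z=j\}$, and let $\mathcal F(X_0,X_1)$ be Calderón's space of analytic functions on $\Sigma$. Thus $\|x\|_E=\inf\{\|F\|:F(\theta)=x\}$.

**Lemma 2.4** (see [20, 4.2.2, 4.2.3 and 4.5.2] and [21]). *Such a space $E$ is uniformly convex and uniformly smooth, and its complex dual is $[X_0^*,X_1^*]_\theta$ isometrically. For $F\in\mathcal F(X_0,X_1)$ and $G\in\mathcal F(X_0^*,X_1^*)$ there is a continuous function $[F,G]$ on $\Sigma$, analytic in the interior and bounded by $\|F\|\|G\|$, which equals $G(z)(F(z))$ at $z=\theta$ and on $\partial_1$.*

The last assertion follows from the three lines theorem when $F$ takes values in a finite-dimensional subspace of $X_0\cap X_1$, and by density in general.

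**Definition 2.5.** Let $\kappa\ge1$. A smooth, strictly convex and reflexive space $E$ has *property* $(H_\kappa)$ if there are a real Hilbert space $H$ and a mapping $\Phi:E\to H$ such that
$$\kappa^{-1}\psi(x,y)\le\|\Phi x-\Phi y\|^2\le\phi(x,y),\qquad x,y\in E. \tag{2.1}$$

**Lemma 2.6.** *Property $(H_\kappa)$ passes to closed subspaces, duals and quotients.*

*Proof.* The functional $\phi$ of a subspace is the restriction of that of $E$. The functional of $E^*$ satisfies $\phi(Jx,Jy)=\phi(y,x)$, so $\Phi\circ J^{-1}$ serves for $E^*$. A quotient of $E$ is the dual of a subspace of $E^*$. □

**Lemma 2.7.** *Let $E$ be smooth, strictly convex and reflexive, and let $\kappa\ge1$ and $0\le\rho\le1$. Suppose that for each finite $S\subset U$ and each $\varepsilon\in(0,1)$ there are vectors $f_x$, $x\in S$, in some Hilbert space with*
$$\bigl|\|f_x\|^2-\rho\bigr|\le\varepsilon,\qquad
\kappa^{-1}\psi(x,y)-\varepsilon\le\|f_x-f_y\|^2\le\phi(x,y)+\varepsilon .$$
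*Then $E$ has $(H_\kappa)$.*

*Proof.* The kernels $\operatorname{Re}(f_x,f_y)+1-\rho$, extended by zero outside $S\times S$, are positive semidefinite and uniformly bounded. Take a pointwise cluster point as $S$ increases and $\varepsilon\to0$. It is the Gram kernel of unit vectors $e_x$, $x\in U$, in a real Hilbert space, and $x\mapsto e_x$ satisfies (2.1) on $U$.

Put $\Phi(ax)=ae_x$ for $a\ge0$ and $x\in U$. For $a,b\ge0$ and $x,y\in U$,
$$\|ae_x-be_y\|^2=(a-b)^2+ab\|e_x-e_y\|^2,\qquad \phi(ax,by)=(a-b)^2+ab\,\phi(x,y).$$
Hence (2.1) holds on $E$. □

## 3. Main Results

We begin with the extension theorem. When $E$ is a Hilbert space and $p=2$, it is Kirszbraun's theorem.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a smooth reflexive Banach space $E$, let $D$ be a nonempty subset of a real Hilbert space $H$, and let $1<p<\infty$. Suppose that $T:D\to C$ satisfies*
$$\langle Tx-Ty,J_pTx-J_pTy\rangle\le\|x-y\|^2 \tag{3.1}$$
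*for all $x,y\in D$. Then $T$ extends to a mapping of $H$ into $C$ that satisfies (3.1) for all $x,y\in H$.*

*Proof.* Let $1/p+1/q=1$ and put
$$\Delta(u,u^*)=\frac{\|u\|^p}p+\frac{\|u^*\|^q}q-\langle u,u^*\rangle .$$
Then $\Delta\ge0$, with equality exactly when $u^*=J_pu$.

*Step 1. We enlarge the graph of $T$.* Call a set $M\subset H\times C\times E^*$ admissible if
$$\langle a-b,a^*-b^*\rangle\le\|x-y\|^2\quad\text{for all }(x,a,a^*),(y,b,b^*)\in M. \tag{3.2}$$
By Zorn's lemma, $\{(x,Tx,J_pTx):x\in D\}$ is contained in a maximal admissible set $M$.

Fix $z\in H$. For $m=(x,a,a^*)\in M$ define a function on $C\times E^*$ by
$$\begin{aligned}
L_m(u,u^*)&=\Delta(u,u^*)+\langle u-a,u^*-a^*\rangle-\|z-x\|^2\\
&=\frac{\|u\|^p}p+\frac{\|u^*\|^q}q-\langle u,a^*\rangle-\langle a,u^*\rangle+\langle a,a^*\rangle-\|z-x\|^2 .
\end{aligned} \tag{3.3}$$
The second expression shows that $L_m$ is convex, continuous and coercive. Its sublevel sets are therefore weakly compact.

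*Step 2. There is $(u,u^*)\in C\times E^*$ with $L_m(u,u^*)\le0$ for all $m\in M$.* Take finitely many $m_i=(x_i,a_i,a_i^*)\in M$ and weights $\lambda_i\ge0$ of sum one. Let $\bar x,\bar a,\bar a^*$ be the weighted means. By (3.2),
$$\begin{aligned}
\sum_i\lambda_i\langle a_i,a_i^*\rangle-\langle\bar a,\bar a^*\rangle
&=\frac12\sum_{i,j}\lambda_i\lambda_j\langle a_i-a_j,a_i^*-a_j^*\rangle\\
&\le\frac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2
=\sum_i\lambda_i\|x_i-\bar x\|^2\le\sum_i\lambda_i\|x_i-z\|^2 .
\end{aligned}$$
Consequently,
$$\sum_i\lambda_iL_{m_i}(u,u^*)\le\Delta(u,u^*)+\langle u-\bar a,u^*-\bar a^*\rangle .$$
The right side vanishes at $(\bar a,J_p\bar a)\in C\times E^*$. By Lemma 2.2, for every $\varepsilon>0$ the functions $L_{m_i}-\varepsilon$ are all negative at some point. Thus the weakly compact sets $\{L_m\le\varepsilon\}$, with $m\in M$ and $\varepsilon>0$, have the finite intersection property. Any point of their intersection is as required.

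*Step 3. We identify $u^*$ and define the extension.* Since $\Delta\ge0$, Step 2 and (3.3) show that $M\cup\{(z,u,u^*)\}$ is admissible. By maximality, $(z,u,u^*)\in M$. Taking this element as $m$ in Step 2 gives $\Delta(u,u^*)\le0$, so $u^*=J_pu$.

For each $z\notin D$, choose such a $u$ and put $Tz=u$. Then $(z,Tz,J_pTz)\in M$ for every $z\in H$, and (3.1) follows from (3.2). □

To use Theorem 3.1 for mappings defined in $E$, we need property $(H_\kappa)$.

**Theorem 3.2.**

(a) *Let $2\le r<\infty$ and $1/s+1/r=1$. A Banach lattice that is $s$-convex and $r$-concave with constants one has $(H_\kappa)$ with $\kappa=2r$.*

(b) *A $\theta$-Hilbertian space has $(H_\kappa)$ with $\kappa=\cot^2(\pi\theta/4)$.*

*Proof of (a).* We verify the hypothesis of Lemma 2.7. A finite subset of $U$ lies in a closed ideal with a weak unit, so we may work in the function representation of Lemma 2.3.

For $x\in U$ write $x^*=Jx$. Since $1=\int xx^*\le\int|xx^*|\le1$, the function $xx^*$ is a probability density. Define a unit vector of $L^2\oplus L^2$ by
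$$Nx=\bigl(\sqrt{xx^*}\,1_{\{x>0\}},\ \sqrt{xx^*}\,1_{\{x<0\}}\bigr).$$
Fix $x,y\in U$ and put
$$m=xx^*,\quad n=yy^*,\quad g=|yx^*|,\quad g'=|xy^*|,\quad P=\{xy>0\},\quad B=\int_P\sqrt{mn}.$$
Then $\|Nx-Ny\|^2=2(1-B)$.

*Step 1. We show that $g=0$ almost everywhere on $\{mn=0\}$, and that*
$$\int_{\{g>0\}}g^sm^{1-s}\le1,\qquad\int_{\{g>0\}}g^sn^{1-s}\le1. \tag{3.4}$$
For $t>0$, the function $(|x|^s+t|y|^s)^{1/s}$ has norm at most $(1+t)^{1/s}$. Hence
$$\int\frac{(|x|^s+t|y|^s)^{1/s}-|x|}{t}\,|x^*|\le\frac{(1+t)^{1/s}-1}{t}\le\frac1s .$$
As $t\downarrow0$, the nonnegative integrand tends to $s^{-1}|y|^s|x|^{1-s}|x^*|$ where $x\ne0$. It tends to $+\infty$ where $x=0$ and $g>0$. Fatou's lemma shows that $g=0$ almost everywhere on $\{m=0\}$ and gives the first inequality in (3.4).

The assertions about $n$ follow from the same argument in $E^*$, with $(y^*,x^*,y)$ in place of $(x,y,x^*)$.

*Step 2. We bound $\phi$ from below.* On $\{g>0\}$ we have
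$$g=(g^sm^{1-s})^{1/(2s)}\,(g^sn^{1-s})^{1/(2s)}\,(\sqrt{mn})^{1/r}.$$
Moreover, $yx^*=g$ on $P$ and $yx^*\le0$ off $P$, almost everywhere. Hölder's inequality and (3.4) give
$$\langle y,x^*\rangle\le\int_Pg\le B^{1/r}\le1-\frac{1-B}{r}.$$
Therefore $\phi(y,x)\ge r^{-1}\|Nx-Ny\|^2$.

*Step 3. We bound $\psi$ from above.* Since $\int g\le1$, we have $\langle y,x^*\rangle\ge2\int_Pg-1$. Likewise $\langle x,y^*\rangle\ge2\int_Pg'-1$. As $gg'=mn$,
$$\psi(x,y)\le4-2\int_P(g+g')\le4-4B=2\|Nx-Ny\|^2 .$$
Lemma 2.7 now applies with $f_x=Nx/\sqrt r$ and $\rho=1/r$.

*Proof of (b).* Let $\omega$ be the harmonic measure of $\Sigma$ at $\theta$, so that $\omega(\partial_1)=\theta$. Denote the norm and inner product of $X_1$ by $|\cdot|$ and $(\cdot,\cdot)$, and the norm of $L^2(\partial_1,\omega;X_1)$ by $\|\cdot\|_2$.

Fix $\delta\in(0,1)$ and put $c=1+\delta$. For $x\in U$, let $x^*$ be the complex functional with real part $Jx$. Using Lemma 2.4, choose $F_x$ and $G_x$ with
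$$F_x(\theta)=x,\qquad G_x(\theta)=x^*,\qquad \|F_x\|^2\le c,\qquad\|G_x\|^2\le c .$$
Let $f_x$ be the restriction of $F_x$ to $\partial_1$, and let $g_x$ be the pointwise Riesz representative of the restriction of $G_x$. The bounded analytic function $h_{xy}=c-[F_x,G_y]$ satisfies
$$\operatorname{Re}h_{xy}\ge0\ \text{ on }\Sigma,\qquad 2\operatorname{Re}h_{xy}(\theta)=\phi(x,y)+2\delta. \tag{3.5}$$

*Step 1. We bound $\phi$ from below.* On $\partial_1$,
$$2\operatorname{Re}h_{xy}=|f_x-g_y|^2+(c-|f_x|^2)+(c-|g_y|^2),$$
and the three terms are nonnegative. Integrating against $\omega$ and using (3.5), we obtain
$$\|f_x-g_y\|_2^2+\int_{\partial_1}(c-|f_x|^2)\,d\omega\le\phi(x,y)+2\delta .$$
The case $y=x$ gives
$$\|f_x-g_x\|_2^2\le2\delta,\qquad0\le c\theta-\|f_x\|_2^2\le2\delta. \tag{3.6}$$
It follows that
$$\|f_x-f_y\|_2\le\sqrt{\phi(x,y)+2\delta}+\sqrt{2\delta}. \tag{3.7}$$

*Step 2. We bound $\psi$ from above.* Put $w=h_{xy}+h_{yx}$. Then $\operatorname{Re}w\ge0$ and $\operatorname{Re}w(\theta)=\psi(x,y)+2\delta$. On $\partial_1$,
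$$w=|f_x-f_y|^2+(c-|f_x|^2)+(c-|f_y|^2)+(f_x,f_y-g_y)+(f_y,f_x-g_x).$$
The function $\tau(z)=\tan(\pi z/4)$ is bounded and analytic on $\Sigma$. It is purely imaginary on $\partial_0$ and has modulus one on $\partial_1$. In particular, $\operatorname{Re}(\tau^2w)\le0$ on $\partial_0$. By (3.6),
$$\begin{aligned}
\tau(\theta)^2\psi(x,y)&\le\operatorname{Re}(\tau^2w)(\theta)=\int\operatorname{Re}(\tau^2w)\,d\omega\\
&\le\int_{\partial_1}|w|\,d\omega\le\|f_x-f_y\|_2^2+4\delta+2\sqrt{2c\delta}.
\end{aligned} \tag{3.8}$$
Since $\delta$ is arbitrary, (3.6)–(3.8) verify the hypothesis of Lemma 2.7 with $\rho=\theta$ and $\kappa=\tau(\theta)^{-2}$. □

**Theorem 3.3.** *Let $E$ have $(H_\kappa)$. This holds, in particular, for the spaces of Theorem 3.2 and for all quotients of their closed subspaces. Then every closed convex set $C\subset E$ admits a retraction $R:E\to C$ with*
$$\phi(Rx,Ry)\le(2\kappa-1)\,\phi(x,y),\qquad x,y\in E. \tag{3.9}$$
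*More generally, let $D\subset E$ be nonempty and let $C$ be a closed convex subset of a smooth reflexive space $X$. Every $\phi$-Lipschitz mapping $T:D\to C$ with constant $L>0$ extends to a $\phi$-Lipschitz mapping of $E$ into $C$ with constant $2\kappa L$. If $X=E$, the constant can be taken to be $(2\kappa-1)L$.*

*Proof.* The assertion about subspaces and quotients is Lemma 2.6. Let $\Phi$ satisfy (2.1) and put $\Psi=\sqrt{\kappa L}\,\Phi$. Strict convexity gives $\psi(x,y)>0$ for $x\ne y$, so $\Psi$ is injective. For $x,y\in D$,
$$\psi(Tx,Ty)\le L\psi(x,y)\le\|\Psi x-\Psi y\|^2 .$$
By Theorem 3.1 with $p=2$, the mapping $T\circ\Psi^{-1}:\Psi(D)\to C$ has an extension $Q:H\to C$ satisfying (3.1). Then $\widetilde T=Q\circ\Psi$ extends $T$, and
$$\psi(\widetilde Tx,\widetilde Ty)\le\|\Psi x-\Psi y\|^2\le\kappa L\,\phi(x,y),\qquad x,y\in E .$$
In $X$ we have $\phi\le2\psi$, which gives the constant $2\kappa L$. If $X=E$, then (2.1) improves this to
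$$\phi(u,v)=2\psi(u,v)-\phi(v,u)\le(2-\kappa^{-1})\psi(u,v).$$
Taking for $T$ the identity of $C$, we obtain (3.9). □

For Lebesgue spaces the constant has the correct order of growth.

**Corollary 3.4.** *Let $1<p<\infty$, $1/p+1/q=1$ and $r=\max\{p,q\}$. Let $E=L^p(\mu)$ be real and of dimension at least two. Let $K(E)$ be the infimum of all $K$ such that every closed convex subset of $E$ admits a $\phi$-Lipschitz retraction with constant $K$. Then*
$$\frac r{\pi^2}\le K(E)\le\min\Bigl\{4r-1,\ 2\cot^2\frac{\pi}{2r}-1\Bigr\}. \tag{3.10}$$
*The upper bound also holds for subspaces and quotients of $L^p$, hence for the Sobolev spaces $W^{m,p}$ with norm $(\sum_{|\alpha|\le m}\|D^\alpha u\|_p^p)^{1/p}$. The bound $2\cot^2(\pi/2r)-1$ holds for the Schatten class $S_p$.*

*Proof.* For $p=2$ the metric projection gives the upper bound. In general, $L^p$ satisfies the hypothesis of Theorem 3.2(a). For $p\ne2$, complex $L^p$ and $S_p$ are $(2/r)$-Hilbertian, by interpolation between the exponent $2$ and the exponent $1$ or $\infty$. Theorem 3.3 gives all the upper bounds.

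For the lower bound, choose an isometric copy of $\ell_p^2$ in $E$ and let $e=(1,0)$. Let $Rx=g(x)e$ be a $\phi$-Lipschitz retraction onto $\mathbb Re$ with constant $K$. Then $|g(x)-g(y)|^2\le K\psi(x,y)$. Writing $a^{\langle b\rangle}=|a|^b\operatorname{sgn}a$, consider
$$\gamma(t)=\bigl((\cos t)^{\langle2/p\rangle},(\sin t)^{\langle2/p\rangle}\bigr),\qquad
J\gamma(t)=\bigl((\cos t)^{\langle2/q\rangle},(\sin t)^{\langle2/q\rangle}\bigr),\qquad0\le t\le\pi .$$
For $t\notin\{0,\pi/2,\pi\}$ we have $\langle\gamma'(t),(J\gamma)'(t)\rangle=4/(pq)$. Hence the continuous function $g\circ\gamma$ is Lipschitz with constant $2\sqrt{K/(pq)}$. Its endpoint values are $1$ and $-1$, so $K\ge pq/\pi^2\ge r/\pi^2$. □

Every superreflexive Banach lattice has an equivalent lattice norm satisfying the hypothesis of Theorem 3.2(a) [18, 1.d.8 and Section 1.f]. This gives a second corollary.

**Corollary 3.5.** *Every superreflexive Banach lattice has an equivalent uniformly convex and uniformly smooth lattice norm for which all closed convex sets are $\phi$-Lipschitz retracts with a common constant.*

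The next theorem shows that in general the retraction cannot be $\Pi_C$ and the constant cannot be one.

**Theorem 3.6.** *Let $E$ be smooth, strictly convex and reflexive.*

(a) *The generalized projections onto the closed convex subsets of $E$ are $\phi$-Lipschitz with a common constant if and only if, for some $L$,*
$$\|Jx-Jy\|\le L\|x-y\|,\qquad\|x-y\|^2\le L\psi(x,y),\qquad x,y\in E. \tag{3.11}$$
*In that case $E$ is isomorphic to a Hilbert space.*

(b) *If every one-dimensional subspace admits a $\phi$-nonexpansive retraction, then $E$ is a Hilbert space.*

*Proof.* (a) Let $K$ be a common constant. By Lemma 2.1, if $C$ is a line with direction $e\in U$, then $\Pi_Cx$ is the point $u\in C$ with $\langle e,Ju\rangle=\langle e,Jx\rangle$.

For $C=\mathbb Re$ this gives $\Pi_Cx=\langle e,Jx\rangle e$, so $\langle e,Jx-Jy\rangle^2\le K\psi(x,y)$. Taking the supremum over $e$, we get
$$\|Jx-Jy\|^2\le K\psi(x,y)\le K\|x-y\|\|Jx-Jy\|.$$
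Next let $C$ be the line through $u\ne v$, with $e=(u-v)/\|u-v\|$. The points $\langle e,Ju\rangle e$ and $\langle e,Jv\rangle e$ project to $u$ and $v$. Hence
$$0<\psi(u,v)\le K\langle e,Ju-Jv\rangle^2=K\frac{\psi(u,v)^2}{\|u-v\|^2}.$$
This proves (3.11) with $L=K$.

Conversely, assume (3.11). The formula $\phi(x,y)=2\int_0^1\langle x-y,J(y+t(x-y))-Jy\rangle\,dt$ yields
$$L^{-1}\|x-y\|^2\le\phi(x,y)\le L\|x-y\|^2. \tag{3.12}$$
By Lemma 2.1, $\Pi_C$ satisfies (1.5), so $\|\Pi_Cx-\Pi_Cy\|\le L^2\|x-y\|$. Thus $\Pi_C$ is $\phi$-Lipschitz with constant $L^6$.

By (3.12), the quantity $\|x+h\|^2+\|x-h\|^2-2\|x\|^2=\phi(x+h,x)+\phi(x-h,x)$ lies between $2L^{-1}\|h\|^2$ and $2L\|h\|^2$. Induction on the number of summands shows that $E$ has type 2 and cotype 2. By Kwapień's theorem [22], it is isomorphic to a Hilbert space.

(b) Let $e\in U$ and let $Rx=g(x)e$ be a $\phi$-nonexpansive retraction. The inequalities $\phi(Rx,te)\le\phi(x,te)$ and $\phi(te,Rx)\le\phi(te,x)$ hold for all real $t$. Comparing the coefficients of $t$ gives
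$$\langle x,Je\rangle=g(x)=\langle e,Jx\rangle. \tag{3.13}$$
If this holds for every $e$, then $\langle x,Jy\rangle$ is symmetric and hence bilinear. It is an inner product that induces the norm. □

*Remark 3.7.* In $\ell_p^2$, $p\ne2$, a single generalized projection already fails to be $\phi$-Lipschitz. Put $e=(1,0)$, $v_a=(a,1)$ and $b=\langle e,Jv_a\rangle$. Then $b\sim a^{p-1}$ as $a\downarrow0$, while $\psi(v_a,v_0)=ab$ and $\psi(be,0)=b^2$. The projection onto $\mathbb Re$ sends $v_a,v_0$ to $be,0$, so it fails when $p<2$. The projection onto $v_0+\mathbb Re$ sends $be,0$ to $v_a,v_0$, so it fails when $p>2$.

Finally, the hypothesis of Theorem 3.3 cannot be replaced by the assumptions on the space in [1].

**Theorem 3.8.** *There are a three-dimensional 2-uniformly convex and uniformly smooth space $E$ and a line $C\subset E$ that admits no $\phi$-Lipschitz retraction.*

*Proof.* In this proof, $|\cdot|$ is the Euclidean norm.

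*Step 1. We construct a smooth plane norm with singular curvature.* Let $\vartheta:[0,\pi]\to[0,\pi]$ be the rescaled Cantor function, extended by $\vartheta(t+\pi)=\vartheta(t)+\pi$. Identify $\mathbb R^2$ with $\mathbb C$ and put
$$\gamma(t)=\int_0^t\exp(i\vartheta)-\frac12\int_0^\pi\exp(i\vartheta).$$
Then $\gamma(t+\pi)=-\gamma(t)$, and $\gamma$ is a closed convex $C^1$ curve of unit speed. It is the unit circle of a smooth norm $\nu$, with duality mapping $J_\nu$ and functional $\psi_\nu$. Put $e=\gamma(0)$.

The path $J_\nu\gamma$ moves monotonically along the dual unit circle, so it has finite length $\Lambda$ on $[0,\pi]$. It is constant on each interval where $\vartheta$ is constant. Given $\varepsilon>0$, choose finitely many such intervals of total length greater than $\pi-\varepsilon$, and partition $[0,\pi]$ by their endpoints. The corresponding points $u_0=e,u_1,\dots,u_k=-e$ of the curve satisfy
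$$\sum_i|u_i-u_{i-1}|\le\pi,\qquad\sum_i\sqrt{\psi_\nu(u_i,u_{i-1})}\le\sqrt{\varepsilon\Lambda}. \tag{3.14}$$
Indeed, the chosen intervals contribute nothing to the second sum, and the Cauchy–Schwarz inequality bounds the remaining terms.

*Step 2. We define the space.* Let $p=3/2$ and give $E=\mathbb R^2\times\mathbb R$ the norm
$$\|(u,t)\|^2=|u|^2+t^2+\bigl(\nu(u)^p+|t|^p\bigr)^{2/p}. \tag{3.15}$$
The right side is strongly convex and of class $C^1$. As $E$ is finite-dimensional, it is 2-uniformly convex and uniformly smooth.

For $a>0$ put $x_i=(au_i,1)$. Differentiating (3.15), we find
$$\psi(x_i,x_{i-1})=a^2|u_i-u_{i-1}|^2+a^p(1+a^p)^{(2-p)/p}\,\psi_\nu(u_i,u_{i-1}).$$
By (3.14), a sufficiently small $\varepsilon$ gives
$$\sum_i\sqrt{\psi(x_i,x_{i-1})}\le4a. \tag{3.16}$$

*Step 3. We show that $C=\{(be,1):b\in\mathbb R\}$ is not a $\phi$-Lipschitz retract.* On the plane $\{(be,t):b,t\in\mathbb R\}$, the last term in (3.15) is the squared norm of $(b,t)$ in $\ell_p^2$. Denote the corresponding symmetrized functional by $\psi_0$. On this plane $\psi_0\le\psi$, and Theorem 3.2(a) provides a mapping $\Phi$ into a Hilbert space with
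$$\tfrac16\psi_0(x,y)\le\|\Phi x-\Phi y\|^2\le\psi_0(x,y).$$
Suppose that $R:E\to C$ is a $\phi$-Lipschitz retraction with constant $K$. Since $x_0,x_k\in C$, (3.16) gives
$$\|\Phi x_0-\Phi x_k\|\le\sum_i\|\Phi Rx_i-\Phi Rx_{i-1}\|\le4a\sqrt K .$$
But $\psi_0(x_0,x_k)=4a^p(1+a^p)^{(2-p)/p}\ge4a^{3/2}$. Thus $a^{3/2}\le24Ka^2$ for all $a>0$, which is impossible. □

We do not know whether a common $\phi$-Lipschitz bound for retractions onto all closed convex sets implies $(H_\kappa)$ for some $\kappa$.

## 4. Application

### 4.1. Fixed Point Sets and Common Solution Sets

Bruck [23] showed that, in a uniformly convex space, a nonempty fixed point set of a nonexpansive self-mapping of a closed convex set is a nonexpansive retract of that set. The literal analogue for $\phi$ is false.

To see this, consider the reflection $(a,b)\mapsto(a,-b)$ of $\ell_p^2$, $p\ne2$. It is a linear isometry, hence $\phi$-nonexpansive, and its fixed point set is $\mathbb Re$ with $e=(1,0)$. For $x=(1,1)$ we have $\langle x,Je\rangle=1$ and $\langle e,Jx\rangle=2^{2/p-1}$. By (3.13), there is no $\phi$-nonexpansive retraction onto $\mathbb Re$.

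Under $(H_\kappa)$ the analogue does hold up to a constant, even for the common solution sets studied in [1]. In the notation of that paper, $F$, $\mathrm{EP}$ and $\mathrm{VI}$ denote the solution sets of the fixed point, equilibrium and variational inequality problems.

**Theorem 4.1.** *Let $C$ be a closed convex subset of a uniformly convex and uniformly smooth space $E$ with $(H_\kappa)$. Let $T,S:C\to C$ be closed and relatively quasi-nonexpansive, let the bifunction $f$ satisfy conditions* (A1)–(A4) *of [1], and let $A:C\to E^*$ be monotone and continuous. If*
$$\Omega=F(T)\cap F(S)\cap\mathrm{EP}(f)\cap\mathrm{VI}(A,C)$$
*is nonempty, then there is a $\phi$-Lipschitz retraction of $E$ onto $\Omega$ with constant $2\kappa-1$.*

*Proof.* The four sets are closed and convex, by the results recalled in [1, Lemmas 2.6 and 2.8, Theorem 2.11]. Apply Theorem 3.3. □

### 4.2. Mazur Images of Convex Sets

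Theorem 3.1 also has a consequence that involves only ordinary Lipschitz mappings. For $a\in\mathbb R^n$ put $V(a)=|a|^{p/2-1}a$, with $V(0)=0$. Applied pointwise, $V$ is the Mazur map, a bijection of $L^p(\mu;\mathbb R^n)$ onto $L^2(\mu;\mathbb R^n)$. A closed convex subset of $L^p$ need not be a Lipschitz retract, but its generally nonconvex image under $V$ always is.

**Theorem 4.2.** *Let $1<p<\infty$ and $1/p+1/q=1$. For every closed convex set $C\subset L^p(\mu;\mathbb R^n)$ there is a retraction of $L^2(\mu;\mathbb R^n)$ onto $V(C)$ with Lipschitz constant at most $\sqrt{pq/2}$.*

*Proof.* We use a pointwise comparison familiar from the theory of the $p$-Laplacian (see [24]):
$$\frac4{pq}|V(a)-V(b)|^2\le(a-b)\cdot\bigl(|a|^{p-2}a-|b|^{p-2}b\bigr)\le2|V(a)-V(b)|^2. \tag{4.1}$$
To check the constants, fix $|a|$ and $|b|$. All three expressions are affine in the cosine of the angle between $a$ and $b$, so it suffices to treat real $a,b$. The left inequality is then the Cauchy–Schwarz inequality for $\int_b^a|t|^{p/2-1}dt$. For the right one, use the bounds
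$$2|ab|^{p/2}\le|a||b|^{p-1}+|b||a|^{p-1}\le|a|^p+|b|^p,$$
the first when $ab\ge0$ and the second when $ab<0$.

Define $T:\sqrt2\,V(C)\to C$ by $T(\sqrt2\,Vx)=x$. Since $J_px=|x|^{p-2}x$, the right inequality in (4.1) shows that $T$ satisfies (3.1). Extend $T$ to $L^2(\mu;\mathbb R^n)$ by Theorem 3.1, and put $R\xi=V(T(\sqrt2\,\xi))$. Then $R$ is a retraction onto $V(C)$, and the left inequality in (4.1) gives
$$\|R\xi-R\eta\|_2^2\le\frac{pq}2\|\xi-\eta\|_2^2. \qquad\square$$
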